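# Limits of Centrality Estimation from Sampled Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many one-way links does it take before a sample no longer reveals who is central? Xu (2026) estimates eigenvector centrality in undirected networks at the rate $r$, the average degree over the largest eigenvalue $\lambda$, and leaves directed networks open. I measure asymmetry by the number of one-way links, or its weighted analogue, over the squared spectral gap. Consider weighted networks on $n$ nodes with balanced degrees, nonvanishing relative gaps, $n^{-1/2}\le r\le(\log n)^{-2}$, and asymmetry at most $K\ge1$. Fix a sampling fraction below one half. Up to logarithmic factors, the worst-case error of Xu's procedure is $\min\{1,re^{K/2}\}$, and the minimax error over all adaptive surveys is $\min\{1,r+(re^{K/2}/n)^{1/2}\}$. For any fixed fraction below one, I also construct unweighted networks that meet Xu's rate and degree-balance conditions, have only $O(\lambda^2\log n)$ one-way links, and defeat every survey. This number can be polylogarithmic in $n$.

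**Keywords:** Directed Networks, Adaptive Sampling, Eigenvector Centrality, Minimax Rates

## 1 Introduction

Many economic relationships run one way. A supplier sells to a firm that sells nothing back, and a villager seeks advice from someone who never asks in return. Position in such networks determines, for instance, which sectoral shocks reach the aggregate economy (Acemoglu et al., 2012). For *undirected* networks, Xu (2026) shows that interviewing a fixed fraction of households can recover the eigenvector centrality of the whole population, with no model of link formation. The surveyor follows a random walk and sets unobserved links to zero. Under conditions on the degrees and the spectrum, the error is of order $r=\bar d/\lambda$. That paper ends by posing the directed case as an open problem. I ask how far the guarantee extends, for that procedure and for any other.

The answer depends on one additional index, $\kappa$, the number of one-way links divided by the squared spectral gap. I prove three results.

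First, under a strengthened rate condition, Xu's theorem holds for directed networks with the error multiplied by $e^{\kappa/2}$. For weighted networks and sampling fractions below one half, this factor is sharp up to a constant (Theorem 1).

Second, in the same weighted setting, with balanced degrees and nonvanishing gaps, I determine what the best survey can do (Theorem 2). Up to logarithmic factors, its error is
$$\min\Big\{1,\ r+\sqrt{re^{\kappa/2}/n}\Big\}.$$
If $r=n^{-a}$ with $0<a\le1/2$, Xu's procedure breaks down at $\kappa\sim2a\log n$. A different survey keeps the rate $r$, up to logarithms, until $\kappa\sim2(1-a)\log n$. Every survey breaks down at $\kappa\sim2(1+a)\log n$.

Third, a barrier of the same logarithmic order holds in unweighted networks at every sampling fraction below one (Theorem 3). There are sparse networks that satisfy Xu's rate and degree-balance conditions and in which all but $O(\log^{11}n)$ links are reciprocated, yet interviewing 99 percent of the households does not yield a consistent estimator. Disclosing every one-way link in advance does not help.

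The closest work is Xu (2026), whose bound on the households missed by a random walk I use as an input. Ruggeri and De Bacco (2020) propose a sampling heuristic for eigenvector centrality. In numerical linear algebra, Swartworth and Woodruff (2024) and Bhattacharjee et al. (2026) approximate leading eigenvectors from sampled columns of symmetric matrices. Sharp sampling bounds for directed graphs are available for PageRank (Borgs et al., 2012; Thorup and Wang, 2025), where normalization and damping prevent the amplification studied here. Ahmadinejad et al. (2018) compute Perron vectors of nonsymmetric matrices from the full matrix. I know of no earlier minimax rate for the Perron vector of a sampled directed network.

Several tools are borrowed. The factor $e^{\kappa/2}$ comes from the resolvent inequality of Carleman (1921), in the form associated with the departure from normality (Henrici, 1962; Gil', 2003; Bandtlow, 2004). Amplification along feedforward chains is well known (Trefethen and Embree, 2005; Ganguli et al., 2008). My estimator is a noisy power method (Hardt and Price, 2014) with randomly sparsified iterates (Lim and Weare, 2017; Weare and Webber, 2023). Running a backward pass before the forward pass follows bidirectional PageRank estimation (Lofgren et al., 2016). The new parts are the hard networks and a variance bound that combines nonnegativity with low rank to halve the exponent in Carleman's inequality.

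Section 2 sets up the problem. Section 3 treats Xu's procedure, Section 4 arbitrary surveys, and Section 5 unweighted networks. Section 6 lists what remains open. All proofs are in the appendix.

## 2 Set-up

### 2.1 Data structure

A *network* on $n$ households is an irreducible nonnegative matrix $A$ with zero diagonal. The entry $A_{ij}$ is the weight of the link from $j$ to $i$. The network is *unweighted* if every entry is zero or one.

Degrees and connectivity refer to $H:=(A+A^\top)/2$. The degree of $i$ is $d_i:=\sum_jH_{ij}$. The arithmetic and harmonic means of the degrees are $\bar d$ and $d_h$, and degrees are *balanced* if $\bar d/d_h$ stays bounded. The random walk moves from $i$ to $j$ with probability $H_{ij}/d_i$. The connectivity $\gamma$ is one minus the second-largest eigenvalue of its transition matrix.

I write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Asymptotic statements refer to sequences of networks, and "with high probability" means with probability tending to one.

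### 2.2 Estimand and asymmetry

Let $\lambda$ be the Perron eigenvalue of $A$, and let $\lambda_2,\dots,\lambda_n\in\mathbb C$ be the other eigenvalues. The eigenvector centrality is the positive unit vector $v$ with $Av=\lambda v$. Left centrality is covered by transposing $A$. At sampling fraction $\alpha$, define
$$\delta:=\min_{k\ge2}\Big|1-\frac{\lambda_k}{\lambda}\Big|\in(0,2],\qquad r_n:=\frac{\bar d}{\alpha\gamma\delta\lambda}.$$
For symmetric $A$, these are Xu's relative spectral gap and convergence rate.

**Definition 1 (Asymmetry).** *The asymmetry of $A$ is*
$$\kappa:=\frac{F}{(\delta\lambda)^2},\qquad F:=\sum_{i<j}(A_{ij}-A_{ji})^2 .$$

In an unweighted network, $F$ is the number of one-way links. Neither $\kappa$ nor $r_n$ depends on the unit of the weights. Worst cases are taken over the class
$$\mathcal G_n(r,K):=\Big\{A:\ \bar d/\lambda\le r,\ \ \kappa\le K,\ \ \gamma\ge\tfrac13,\ \ \delta\ge\tfrac12,\ \ \bar d/d_h\le5\Big\},$$
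on which $r_n\le6r/\alpha$. The lower bounds for this class cover the range
$$n^{-1/2}\le r\le(\log n)^{-2},\qquad K\ge1. \tag{1}$$

### 2.3 Surveys

An interview of household $i$ reveals row $i$ and column $i$ of $A$. A firm, for example, lists both its suppliers and its customers.

**Definition 2 (Survey).** *A survey at fraction $\alpha$ interviews at most $\lceil\alpha n\rceil$ households and reports a vector $\tilde v$. Each choice of household, and the report, may depend arbitrarily on earlier answers and on the surveyor's own randomization.*

*Xu's procedure* is the following survey. Start the random walk at a uniform household, and let $S$ be the first $\lceil\alpha n\rceil$ distinct households visited. Put $\hat A_{ij}:=A_{ij}\mathbf 1\{i\in S\text{ or }j\in S\}$ and $E:=A-\hat A$. Report a nonnegative unit eigenvector $\hat v$ of $\hat A$ for its spectral radius $\hat\lambda$.

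### 2.4 Challenge

In an undirected network, the spectral gap limits how far missing links can move the centrality. In a directed network it does not. Take layers of $2\lambda$ households, and let every household link to all households in the next layer. The layers contain no cycle, so they contribute only zero eigenvalues. Yet centrality doubles from each layer to the next. With $O(\log n)$ layers, a negligible inflow grows into most of the centrality in the population. Whether that inflow exists can depend on a single link between two peripheral households.

## 3 Sequential sampling in directed networks

**Theorem 1 (The cost of asymmetry for Xu's procedure).**

*(a) Fix $\alpha\in(0,1]$ and $\Theta<\infty$. Along any sequence of networks with $\bar d/d_h\le\Theta$ and $r_n(1+\kappa)e^{\kappa/2}\log n\to0$,*
$$\|\hat v-v\|=O_p\big(r_ne^{\kappa/2}\big).$$

*(b) Fix $\alpha<1/2$. There is $c>0$ such that, for all sequences $r,K$ satisfying (1), some sequence of networks in $\mathcal G_n(r,K)$ has*
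$$\|\hat v-v\|\ge c\min\{1,re^{K/2}\}$$
*with high probability.*

At $\kappa=0$, part (a) is Theorem 1 of Xu (2026). That theorem therefore survives unchanged when the number of one-way links is $O((\delta\lambda)^2)$. Part (b) shows that neither the exponential form nor the constant $1/2$ can be improved.

## 4 The best possible survey

### 4.1 Sampling design

The survey below estimates the unobserved block instead of erasing it. Set $\ell:=\lceil\log n\rceil$ and $T:=\ell^3$.

Its basic operation is a *sampling wave* for a vector $x\ne0$. Select each household $j$ independently with probability
$$p_j:=\min\Big\{1,\frac{\sqrt n\,|x_j|}{T^3\|x\|}\Big\},$$
and interview those selected. Let $\phi(x)_j:=x_j/p_j$ if $j$ is selected and zero otherwise, and let $\phi(0):=0$. A wave costs at most $n/T^3$ interviews in expectation. The vector $\phi(x)$ has mean $x$ and independent coordinates, with
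$$\operatorname{Var}\phi(x)_j\le\min\Big\{\frac{T^3|x_j|\,\|x\|}{\sqrt n},\ \frac{T^6\|x\|^2}{n}\Big\}. \tag{2}$$
Because $\phi(x)$ is supported on interviewed households, the surveyor can compute both $E\phi(x)$ and $E^\top\phi(x)$. Every wave uses fresh randomness.

**Algorithm 4.1 (Two-pass survey).**

(i) ***Walk.*** Run the random walk at fraction $\alpha/2$, which defines $\hat A$ and $E$. Put $s:=\|\hat A\|$. Let $R$ be the rank-$T$ truncated singular value decomposition of $\hat A+sI$, with right singular vectors $c_1,\dots,c_T$. Put $\sigma:=\max\{s,\|\hat A+sI-R\|\}$.

(ii) ***Trace influence backward.*** For each $m\le T$, make $2\ell+1$ independent runs of
$$y_0=c_m,\qquad y_{a+1}=\sigma^{-1}\big[(\hat A+sI-R)^\top y_a+E^\top\phi(y_a)\big],$$
up to $y_{T-1}$. Let $\bar y_{m,a}$ be the coordinatewise median of $y_a$ across runs. Put $w_i:=n^{-1/2}+\max_{m\le T,\,a<T}|(\bar y_{m,a})_i|$.

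(iii) ***Interview the influential.*** Interview every $i$ with $w_i>T^2/\sqrt n$. Let $E'$ be the part of $A$ that is still unobserved.

(iv) ***Propagate forward.*** Starting from $x_0=w$, iterate
$$x_{t+1}=(A-E'+sI)x_t+E'\phi(x_t),\qquad t<T^2.$$
Report $\tilde v:=x_{T^2}/\|x_{T^2}\|$. If the budget runs out at any point, report $\mathbf 1/\sqrt n$.

The algorithm needs only $n$ and $\alpha$. It is built to establish the attainable rate, and its logarithmic factors are not tuned for fieldwork.

### 4.2 Overview of analysis

For the lower bound, hide links between two large groups of peripheral households. Each hidden link passes centrality of order $r/n$ to a cascade, which multiplies it by $e^{K/2}$. One link is thus worth about $b=re^{K/2}/n$, and $1/b$ links make the cascade central. A survey learns their number only to within $b^{-1/2}$, which leaves an error of order $\sqrt b$.

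The upper bound shows that nothing worse can happen. Asymmetry of order $\log n$ confines amplification to polylogarithmically many directions. Steps (ii) and (iii) find and interview the households that feed these directions disproportionately. The contributions of the remaining households are small and nonnegative, so their variance is bounded by the largest contribution times the mean. This produces the square root.

### 4.3 Main result

**Theorem 2 (Minimax rate).**

*(a) Fix $\alpha\in(0,1]$, $\delta_0>0$ and $\Theta<\infty$. Along any sequence of networks with $\delta\ge\delta_0$ and $\bar d/d_h\le\Theta$, Algorithm 4.1 satisfies, with high probability,*
$$\|\tilde v-v\|\le(\log n)^{31}\Big(r_n+\sqrt{r_ne^{\kappa/2}/n}\Big).$$

*(b) Fix $\alpha<1/2$. There is $c>0$ such that the following holds for all large $n$ and all $r,K$ satisfying (1). For every survey at fraction $\alpha$, some network in $\mathcal G_n(r,K)$ has*
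$$\mathbb P\Big(\|\tilde v-v\|\ge c\min\Big\{1,\ r+\sqrt{re^{K/2}/n}\Big\}\Big)\ge c .$$

Substituting powers of $n$ into Theorems 1 and 2 gives exact thresholds.

**Corollary 1 (Three thresholds).** *Fix $\alpha<1/2$, $a\in(0,1/2]$ and $q>0$. Uniformly over $\mathcal G_n(n^{-a},q\log n)$:*

1. *Xu's procedure is consistent if and only if $q<2a$.*
2. *Some survey attains the rate $n^{-a}$ up to logarithmic factors if and only if $q\le2(1-a)$.*
3. *Some survey is consistent if and only if $q<2(1+a)$.*

Between the first and third thresholds, a better survey repairs the failure of Xu's procedure. Beyond the third, the interviews do not contain the information.

## 5 Unweighted networks

The lower bounds above use weights and a budget below one half. Neither is needed for a barrier at $\kappa$ of order $\log n$.

**Theorem 3 (Few one-way links defeat every survey).** *Fix $\alpha<1$. There are constants $c,C>0$ with the following property. For any integers $m=m_n$ with $(\log n)^5\le m\le\sqrt n/\log n$, and for all large $n$, there is a family of unweighted networks such that:*

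*(i) $\lambda=(1+o(1))m$, and every other eigenvalue has modulus $o(\lambda)$.*

*(ii) $1\le d_h\le\bar d\le C$ and $\gamma\ge c/(\log n)^3$. In particular, $r_n\log n\to0$.*

*(iii) The networks share the same one-way links, of which there are at most $Cm^2\log n$.*

*(iv) Every survey at fraction $\alpha$ has $\mathbb P(\|\tilde v-v\|\ge2/3)\ge c$ on some network in the family.*

These networks satisfy both parts of Assumption 2 of Xu (2026). With $m=\lceil(\log n)^5\rceil$, they have $O(\log^{11}n)$ one-way links.

The order $\lambda^2\log n$ is the true threshold in the following sense. Consider unweighted networks with balanced degrees, $\delta\ge1/2$ and $r_n\le(\log n)^{-32}$. If $F\le(\delta\lambda)^2\log n$, Algorithm 4.1 is consistent by Theorem 2(a). If $F$ may be a sufficiently large multiple of $(\delta\lambda)^2\log n$, no survey is consistent, by Theorem 3 with $m\ge(\log n)^{36}$.

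## 6 Conclusion

Estimating centrality without a formation model does not require symmetry, but it does require a bound on asymmetry. In the worst case, a survey tolerates a number of one-way links of the order of the squared spectral gap times $\log n$. For weighted networks with $r=n^{-a}$ and budgets below one half, Corollary 1 gives the exact constant.

Three questions remain. I do not determine the constant for unweighted networks. I do not determine it for budgets of one half or more, where the surveyor can exhaust one of the two groups in my weighted construction. Finally, the two bounds in Theorem 2 differ by a power of $\log n$.

## A Proofs

Symbols introduced in a subsection are local to it. Throughout, $n$ is large.

### A.1 Perturbation bounds and Theorem 1(a)

The first lemma is the classical Carleman bound, with one eigenvalue allowed to lie close to $z$.

**Lemma 1 (Resolvent bound).** *Let $\Lambda$ be diagonal and $\Delta$ strictly upper triangular.*

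*(a) If $\Lambda+\Delta$ is a Schur form of a real matrix $A$, then $\|\Delta\|_F^2\le F$.*

*(b) Suppose $|z-\Lambda_{kk}|\ge t>0$ for $k\ge2$, and $t_1:=\min\{t,|z-\Lambda_{11}|\}>0$. Then*
$$\|(zI-\Lambda-\Delta)^{-1}\|\le t_1^{-1}\exp\Big(\frac12+\frac{\|\Delta\|_F^2}{2t^2}\Big).$$

*Proof.* (a) We have $\|\Delta\|_F^2=\|A\|_F^2-\sum_k|\Lambda_{kk}|^2\le\|A\|_F^2-\operatorname{tr}A^2=F$.

(b) Let $J:=zI-\Lambda$, with its first entry replaced by $t$ if $t_1<t$. Let $M:=J^{-1}(zI-\Lambda-\Delta)$ have singular values $s_1\ge\dots\ge s_m$. Then $|\det M|=t_1/t$ and $\sum_ks_k^2\le m+\|\Delta\|_F^2/t^2$. Since $x\le e^{x-1}$,
$$\|M^{-1}\|^2|\det M|^2=\prod_{k<m}s_k^2\le\exp\big(1+\|\Delta\|_F^2/t^2\big).$$
The claim follows from $\|J^{-1}\|\le1/t$. □

Put $g:=\delta\lambda$ and $\rho:=g/(4+4\kappa)$. Since $(1-x)^{-2}\le1+4x$ on $[0,1/4]$, we have $F/(g-\rho)^2\le\kappa+1$. Lemma 1 with $t=g-\rho$ gives
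$$\|(zI-A)^{-1}\|\le\frac{e^{1+\kappa/2}}{|z-\lambda|}\qquad\text{for }0<|z-\lambda|\le\frac{\delta\lambda}{4+4\kappa}. \tag{3}$$

The next lemma adapts Lemmas 2–4 of Xu (2026).

**Lemma 2 (The unobserved block).** *Suppose $\bar d/d_h\le\Theta$, and run the random walk at fraction $\alpha$. Then $\mathbb E\|Ev\|^2\le2\Theta^{1/2}(gr_n)^2$. With probability at least $1-e\Theta^{1/2}/n$, all row and column sums of $E$, and hence $\|E\|$, are at most $4gr_n\log n$.*

*Proof.* Let $\pi_i:=d_i/(n\bar d)$, $\mathcal H_{ij}:=H_{ij}/\sqrt{d_id_j}$ and $\nu:=\alpha\gamma/\bar d=1/(gr_n)$. For a unit vector $y$ vanishing on a set $J$,
$$y^\top\mathcal Hy\le1-\gamma+\gamma\langle y,\sqrt\pi\rangle^2\le1-\gamma\pi(J).$$
The nonnegative submatrix of $\mathcal H$ outside $J$ therefore has norm at most $1-\gamma\pi(J)$. By Cauchy–Schwarz, the first $t+1$ states of the walk avoid $J$ with probability at most $\Theta^{1/2}(1-\gamma\pi(J))^t$. Taking $t=\lceil\alpha n\rceil-1$ gives
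$$\mathbb P(J\cap S=\emptyset)\le\Theta^{1/2}\exp\Big(1-\nu\sum_{j\in J}d_j\Big). \tag{4}$$
By a union bound, all unsampled degrees are at most $2\log n/\nu$ with the stated probability. Row $i$ and column $i$ of $A$ each sum to at most $2d_i$, which gives the second claim. For the first, Cauchy–Schwarz, (4) and $xe^{-\nu x}\le1/(e\nu)$ give
$$\mathbb E\|Ev\|^2\le e\Theta^{1/2}\sum_{i,j}2d_iA_{ij}v_j^2e^{-\nu(d_i+d_j)}\le\frac{4\Theta^{1/2}}{e\nu^2}.\qquad\square$$

*Proof of Theorem 1(a).* By Lemma 2 and the rate condition, $\|E\|<\rho e^{-1-\kappa/2}$ with high probability. Work on this event. By (3), no matrix $A-yE$ with $y\in[0,1]$ has an eigenvalue on the circle $|z-\lambda|=\rho$. Hence $\hat A$ has an eigenvalue inside it. Since $0\le\hat A\le A$, it follows that $\lambda-\rho\le\hat\lambda\le\lambda$.

Take a Schur basis of $A$ whose first vector is $v$, and let $Q$ hold the other vectors. Since $Q^*Av=0$,
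$$(\hat\lambda I-Q^*AQ)\,Q^*\hat v=-Q^*E\hat v .$$
The triangular matrix $Q^*AQ$ has all its eigenvalues at distance at least $g-\rho$ from $\hat\lambda$. Lemma 1 gives
$$\|Q^*\hat v\|\le\frac{e^{1+\kappa/2}}{g-\rho}\big(\|Ev\|+\|E\|\,\|Q^*\hat v\|\big).$$
The coefficient of $\|Q^*\hat v\|$ on the right is at most $\rho/(g-\rho)\le1/3$. Thus $\|Q^*\hat v\|\le2e^{1+\kappa/2}\|Ev\|/g$, which is $O_p(r_ne^{\kappa/2})$ by Lemma 2. Finally, $\|\hat v-v\|\le\sqrt2\|Q^*\hat v\|$ because $v^\top\hat v\ge0$. □

### A.2 Proof of Theorem 2(a)

Let $\psi:=r_n+(r_ne^{\kappa/2}/n)^{1/2}$. I show that the error is at most $2T^{10}\psi\le(\log n)^{31}\psi$. The error never exceeds 2, so assume $\psi\le T^{-10}$. Since $\lambda=v^\top Hv\le n\bar d$, we have $r_n\ge1/(4n)$. Hence $e^{\kappa/2}\le4n^2$ and $\kappa=O(\ell)$. Implied constants depend only on $\alpha,\delta_0,\Theta$. I analyze the algorithm without its budget cap and check the budget at the end.

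Put $\eta:=Tr_n\le T^{-9}$. By Lemma 2 at fraction $\alpha/2$, with high probability all row and column sums of $E$ are at most $\eta\lambda$. Condition on such an outcome of step (i). Then
$$\lambda/2\le\lambda-\|E\|\le s\le\|A\|\le\lambda+\sqrt F=O(\lambda\sqrt\ell).$$
Define $B:=(A+sI)/(\lambda+s)$. Let $u>0$ be the left Perron vector with $u^\top v=1$, so that $\|u\|\ge1$.

**Step 1: powers of $B$.** For $k\ge2$, the inequality $|\lambda_k|\le\lambda$ gives $\delta^2\lambda^2\le|\lambda-\lambda_k|^2\le2\lambda(\lambda-\operatorname{Re}\lambda_k)$. Hence $|\lambda_k+s|^2\le(\lambda+s)^2-s\lambda\delta^2$. Every eigenvalue of $B$ other than 1 thus has modulus at most $1-\beta$, where
$$\beta:=\frac{s\lambda\delta^2}{2(\lambda+s)^2},\qquad 1/\beta=O(\sqrt\ell).$$

Write a Schur form of $B$ as $\begin{pmatrix}1&y^*\\0&B_2\end{pmatrix}$. Its strictly upper triangular part has Frobenius norm at most $\sqrt F/\lambda=O(\sqrt\ell)$. Cauchy's formula on $|z|=1-\beta/2$ and Lemma 1 give $\|B_2^a\|\le(1-\beta/2)^ae^{O(\ell^2)}$. Since $\beta T/\ell^2\to\infty$,
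$$\|B^a-vu^\top\|\le(1+\|y\|)\sum_{j\ge a}\|B_2^j\|\le1/n\qquad\text{for }a\ge T. \tag{5}$$

For $a\le T$, the Neumann series gives $0\le B^a\le4((1+1/T)I-B)^{-1}$ entrywise. Apply (3) at $z=\lambda+(\lambda+s)/T$, which is admissible because $(\lambda+s)/T=O(\lambda\ell^{-5/2})$. Together with (5),
$$\Gamma:=\sup_{a\ge0}\|B^a\|=O(Te^{\kappa/2}). \tag{6}$$

**Step 2: amplification has low rank.** Put $M:=(A+sI-R)/\sigma$ and $B_0:=\sigma M/(\lambda+s)$. Then $\|M\|\le1+2\eta\le1+1/T$.

Apply Weyl's singular value inequality to the diagonal and strictly triangular parts of the Schur form. It shows that the $(T+1)$st singular value of $B$ is at most $1-\beta+O(\sqrt{\ell/T})$. Replacing $A$ by $\hat A$ changes this singular value by at most $\eta$. Also $s/(\lambda+s)\le1-\beta/2$, because $\delta\le2$. Therefore $\sigma/(\lambda+s)\le1-\beta/2$, and
$$\|B_0^a\|\le\|M^a\|\le e\quad(a\le T),\qquad\|B_0^T\|\le1/n .$$
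For $a\le T$, the matrix
$$W_a:=B^a-B_0^a=\frac1{\lambda+s}\sum_{j<a}B^{a-1-j}RB_0^j \tag{7}$$
has rank at most $T^2$.

**Step 3: the backward pass.** Let $h_i:=\max_{m\le T,\,a<T}|c_m^\top M^ae_i|$, where $e_i$ is the $i$th basis vector. Then $\|h\|\le eT$.

A run of step (ii) satisfies $y_{a+1}=M^\top y_a+\xi_a$, where $\xi_a$ has conditional mean zero. By (2), its conditional covariance is at most
$$\frac{4\eta^2T^6\|y_a\|^2}{n}I\preceq\frac{\|y_a\|^2}{T^2n}I .$$
Hence $\mathbb E\|y_{a+1}\|^2\le(1+3/T)\mathbb E\|y_a\|^2$, and $\mathbb E\|y_a\|^2\le e^3$. Each coordinate of $y_a$ has mean $c_m^\top M^ae_i$ and variance at most $e^5/(Tn)$. By Chebyshev's inequality, the median of $2\ell+1$ runs errs by more than $n^{-1/2}$ with probability at most $2^{2\ell+1}(e^5/T)^{\ell+1}\le n^{-2}$. A union bound shows that, with high probability,
$$h_i\le w_i\le h_i+2n^{-1/2}\ \text{ for all }i,\qquad\text{and so}\qquad\|w\|=O(T).$$
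Condition on such an outcome of step (ii).

Since $\|R\|\le2s$, we have $\|RB_0^je_i\|\le2s\sqrt T\,w_i$ for $j<T$. Insert this in (7). For the second bound below, take $a=T$ and use $u^\top B=u^\top$:
$$\|W_ae_i\|\le T^2\Gamma w_i,\qquad u_i\le\|u\|\big(1/n+2T^{3/2}w_i\big)\le T^2\|u\|w_i .$$
Multiplying the second bound by $u_i$ and summing gives
$$u^\top w\ge\|u\|/T^2. \tag{8}$$

Let $f_j:=E'e_j/(\lambda+s)$. This vector is nonnegative, its entries sum to at most $\eta$, and it is supported on households with $w_i\le T^2/\sqrt n$. Hence, for $a\le T$,
$$\|B_0^af_j\|\le e\eta,\qquad\|W_af_j\|\le\frac{\eta T^4\Gamma}{\sqrt n},\qquad u^\top f_j\le\frac{\eta T^4\|u\|}{\sqrt n}. \tag{9}$$

**Step 4: the variance of one forward step.** Divide the $t$th iterate of step (iv) by $(\lambda+s)^t$. This changes neither the waves nor the report. The iterates are positive and satisfy
$$x_{t+1}=Bx_t+\zeta_t,\qquad\zeta_t:=\sum_j\big(\phi(x_t)-x_t\big)_j\,f_j .$$
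Define the norm $\Phi(x):=\sup_{a\ge0}\|B^ax\|$. It satisfies $\Phi(Bx)\le\Phi(x)$ and $\Phi(v)=1$. By (5), $\Phi(x)\le2\max_{a\le T}\|B^ax\|$.

Fix $a\le T$. Write $x=x_t$, let $b_j:=B^af_j\ge0$, and let $\mathbb E_t$ denote expectation given the past. Then
$$\mathbb E_t\|B^a\zeta_t\|^2=\sum_j\operatorname{Var}\phi(x)_j\,\|b_j\|^2 .$$
By the second bound in (2), the indices with $\|b_j\|\le2e\eta$ contribute $O(T^6\eta^2)\|x\|^2$.

Let $J$ be the set of other indices, and let $\Pi$ be the orthogonal projection onto the range of $W_a$. For $j\in J$, (9) gives $\|b_j-W_af_j\|\le\|b_j\|/2$. Hence
$$\|b_j\|\le2\eta T^4\Gamma/\sqrt n,\qquad\|\Pi b_j\|^2\ge\tfrac34\|b_j\|^2 .$$
Put $\Sigma:=\sum_{j\in J}x_jb_jb_j^\top/\|b_j\|$. Cosines between nonnegative vectors lie in $[0,1]$, so
$$\|\Sigma\|_F^2=\sum_{j,k\in J}x_jx_k\frac{(b_j^\top b_k)^2}{\|b_j\|\|b_k\|}\le\Big\|\sum_{j\in J}x_jb_j\Big\|^2\le\|B^{a+1}x\|^2\le\Phi(x)^2 .$$
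The second inequality uses $E'/(\lambda+s)\le B$ entrywise. Since $\|\Pi\|_F\le T$,
$$\tfrac34\sum_{j\in J}x_j\|b_j\|\le\operatorname{tr}(\Pi\Sigma)\le T\Phi(x).$$
By the first bound in (2), the indices in $J$ contribute at most
$$\frac{T^3\|x\|}{\sqrt n}\,\max_{j\in J}\|b_j\|\sum_{j\in J}x_j\|b_j\|=O(T^8\eta\Gamma/n)\,\Phi(x)^2 .$$

By (6), both contributions are $O(T^{10}\psi^2)\Phi(x)^2$. Summing over $a\le T$ gives $\mathbb E_t\Phi(\zeta_t)^2=O(T^{11}\psi^2)\Phi(x_t)^2$. By Markov's inequality and a union bound, with probability $1-O(1/T)$,
$$\Phi(\zeta_t)\le T^7\psi\,\Phi(x_t)\qquad\text{for all }t<T^2. \tag{10}$$
On this event, $\Phi(x_{t'})\le2\Phi(x_t)$ whenever $t\le t'\le T^2$.

**Step 5: the Perron component persists.** The process $Z_t:=u^\top x_t$ is a positive martingale. By (2), (9) and $\sum_j(x_t)_j\,u^\top f_j\le Z_t$,
$$\mathbb E_t(Z_{t+1}-Z_t)^2\le T^7\eta\,\|u\|\,\|x_t\|\,Z_t/n .$$
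Stop the process when $\|x_t\|$ first exceeds $2\Gamma\|w\|$, which never happens on the event (10). By (6) and (8), the stopped martingale has terminal variance
$$O(T^{10}\eta\Gamma/n)\,\|u\|Z_0=O(T^{14}\psi^2)Z_0^2=o(Z_0^2).$$
By Doob's inequality, with high probability (10) holds and $Z_0/2\le Z_t\le3Z_0/2$ for all $t\le T^2$.

**Step 6: conclusion.** On that event, (5), (10) and $\psi\ge1/(4n)$ give, for $t\le T^2-T$,
$$\Phi(x_{t+T}-Z_tv)\le(1/n+2T^8\psi)\Phi(x_t)\le3T^8\psi\,\Phi(x_t). \tag{11}$$
In particular, $\Phi(x_{t+T})\le\frac32Z_0+\frac12\Phi(x_t)$. By (6) and (8), $\Phi(x_0)\le\Gamma\|w\|\le n^3Z_0$. Iterating $T-1$ times gives $\Phi(x_t)\le4Z_0\le8Z_t$ at $t=T^2-T$. A last application of (11) yields $\|x_{T^2}/Z_t-v\|\le24T^8\psi$. After normalization, $\|\tilde v-v\|\le48T^8\psi$.

It remains to check the budget. There are $O(\ell T^2)$ waves, with expected total cost $O(n\ell/T)=o(n)$. Step (iii) costs at most $n\|w\|^2/T^4=o(n)$. The cap therefore binds with probability $o(1)$. □

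### A.3 Proofs of Theorems 1(b) and 2(b)

Constants in this subsection depend only on $\alpha$. Set
$$c_0:=\frac{1-2\alpha}5,\qquad\epsilon:=\frac{\sqrt{c_0}}{30},\qquad N:=\Big\lfloor\frac{(1+2\alpha)n}4\Big\rfloor,\qquad\lambda:=\frac5r .$$
Then $N-\lceil\alpha n\rceil\ge c_0n$. Let $k\in[1/2,3\log n]$ satisfy $k\le K-1/2$, and put $L:=\lceil k^2\rceil$ and $t:=\sqrt{k/L}$. Note that $1/(k+2)\le t^2\le1$.

Define $z_0:=1$ and $z_i:=t\|z_{<i}\|$ for $1\le i\le L$, where $z_{<i}:=(z_0,\dots,z_{i-1})$. Since $x-x^2/2\le\log(1+x)\le x$,
$$\|z\|=(1+k/L)^{L/2}\in[e^{k/2-1/4},\,e^{k/2}].$$

**Construction.** The households are a pair $o,o'$, two groups $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$, a cascade $a_0,\dots,a_L$, and a remainder $Z$, with $c_0n\le|Z|\le2N$. For $\theta\in\{0,1\}^N$, place the following links.

1. Join $o$ and $o'$ in both directions with weight $\lambda$.
2. Join $X_j$ and $Y_j$ in both directions with weight $\theta_j$.
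3. Link $o$ to every $X_j$, and every $Y_j$ to $a_0$, with weight $\epsilon\lambda/\sqrt N$.
4. For $j<i$, link $a_j$ to $a_i$ with weight $\lambda tz_j/\|z_{<i}\|$.
5. Let $D_i$ be the degree of $i\notin Z$ under links 1–4 when $\theta\equiv1$. Link $i$ to every member of $Z$ with weight $2D_i/|Z|$.

Only the mutual links in item 2 depend on $\theta$.

**Membership in the class.** The matrix is block triangular, with eigenvalues $\pm\lambda$, $\pm\theta_j$ and zeros. Hence $\delta\ge1-1/\lambda$.

The links in item 4 have total weight at most $L^2\lambda$, and they give each cascade member degree at least $\lambda t/2\ge1$. Using $5(\log n)^2\le\lambda\le5\sqrt n$, we obtain
$$D_i\ge1,\qquad\sum_iD_i\le2N+2\epsilon\lambda\sqrt N+o(n)\le\tfrac32n,\qquad\sum_iD_i^2\le\epsilon^2\lambda^2n .$$
The last sum is dominated by $o$ and $a_0$, for which $D_i=(1+o(1))\epsilon\lambda\sqrt N/2$.

Items 3, 4 and 5 contribute $2\epsilon^2\lambda^2$, $k\lambda^2$ and at most $4\epsilon^2\lambda^2/c_0$ to $F$. Since $k/\lambda\to0$, this gives $\kappa<k+1/2\le K$.

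We have $D_i\le d_i\le2D_i$ outside $Z$, and members of $Z$ have degree $\sum_iD_i/|Z|\ge1$. Thus $1\le d_h\le\bar d\le4.5$. In $H$, the links of item 5 alone form a complete bipartite graph with product weights, whose walk has spectral gap 1. The other links increase the Dirichlet form and at most double each degree. Hence $\gamma\ge1/2$.

All inequalities defining $\mathcal G_n(r,K)$ thus hold strictly. To make the matrix irreducible, add a known $\varepsilon>0$ to every off-diagonal entry. This does not change what an interview reveals about $\theta$. When the spectral radius is a simple eigenvalue, its nonnegative unit eigenvector is continuous under nonnegative perturbations. There are finitely many $\theta$ and finitely many samples for each $n$. It therefore suffices to compute errors at $\varepsilon=0$ and then take $\varepsilon$ small enough.

**The centrality.** Let $x:=v/v_o$ and $M:=\sum_j\theta_j$. The eigenvector equations give
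$$x_{X_j}\le\frac{2\epsilon}{\sqrt N},\qquad x_{Y_j}=\theta_jy,\qquad y:=\frac{\epsilon\lambda}{\sqrt N(\lambda^2-1)},\qquad x_{a_i}=\frac{\epsilon yM}{\sqrt N}z_i .$$
The cascade part of $x$ therefore has norm $bM$, where
$$b:=\epsilon y\|z\|/\sqrt N\asymp re^{k/2}/n .$$
The links in item 5 have Frobenius norm at most $\lambda/2$, so $\|x\|\le2(1+bM)$.

Given a report $\tilde v$, put $\tilde x:=\tilde v/\tilde v_o$, or $\tilde x:=0$ if $\tilde v_o=0$. If $\|\tilde v-v\|\le v_o/2$, then $\|\tilde x-x\|\le4\|x\|^2\|\tilde v-v\|$. In all cases,
$$\|\tilde v-v\|\ge\frac{\min\{1,\|\tilde x-x\|\}}{16(1+bM)^2}. \tag{12}$$

*Proof of Theorem 1(b).* Take $\theta\equiv1$ and $k=\min\{K-1/2,\,2\log(1/r)\}$. Then $bN\asymp\min\{1,re^{K/2}\}$. By (4), $o\in S$ with high probability. In that case $\lambda$ is the spectral radius of $\hat A$ and is simple.

The entries of $\hat v/\hat v_o$ are sums over walks from $o$ with nonnegative weights, so deleting links can only lower them. At most $\lceil\alpha n\rceil$ of the links in item 2 survive in $\hat A$. The cascade part of $\hat v/\hat v_o$ thus has norm at most $b\lceil\alpha n\rceil$, while that of $x$ has norm $bN$. The difference is at least $c_0bn$, and (12) gives the claim. □

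*Proof of Theorem 2(b).* Draw the $\theta_j$ independently, each equal to one with probability $\mu/N$, where $1\le\mu\le N/2$. An interview reveals at most one $\theta_j$. Given the surveyor's randomness and all answers, at least $c_0n$ of the $\theta_j$ are unrevealed, and they remain independent with their prior distribution. A lower bound under this prior holds for some fixed $\theta$. I treat the two terms of the rate separately.

For the term $r$, take $k=1/2$ and $\mu=N/2$, so that $bM=O(1)$. For each unrevealed $j$, the event $|\tilde x_{Y_j}-\theta_jy|\ge y/2$ has conditional probability at least $1/2$, independently across $j$. With high probability, $\|\tilde x-x\|\ge(y/2)\sqrt{c_0n/3}\ge cr$. Now apply (12).

For the other term, take $k=\min\{K-1/2,\,2\log(n/r)\}$. Then $b\le1$ and $b\asymp\min\{1,re^{K/2}/n\}$. If $b<2/N$, then $\sqrt b=O(r)$ by (1), and the first bound suffices.

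Otherwise take $\mu=1/b$. Conditionally on the survey, $M$ is a known number plus a binomial variable with variance $\varsigma^2\ge c_0\mu/2\ge c_0/2$. Its fourth central moment is at most $3\varsigma^4+\varsigma^2$. The Paley–Zygmund inequality, applied to $(M-\tilde M)^2$, gives a constant $c_1>0$ such that $\mathbb P(|M-\tilde M|\ge\varsigma/2)\ge c_1$ for every estimate $\tilde M$.

Let $b\tilde M$ be the norm of the cascade part of $\tilde x$. Since $\mathbb E[bM]=1$, Markov's inequality gives $\mathbb P(bM>2/c_1)\le c_1/2$. With probability at least $c_1/2$, therefore,
$$bM\le2/c_1\qquad\text{and}\qquad\|\tilde x-x\|\ge b\varsigma/2\ge c\sqrt b .$$
Inequality (12) completes the proof. □

### A.4 Proof of Theorem 3

Fix an integer $k\ge3$ with $\alpha<(k-2)/(k+1)$. Constants depend only on $k$. Set
$$N:=\Big\lfloor\frac n{k+1}\Big\rfloor,\qquad b:=\Big\lfloor\frac{m^{1/(4k)}}2\Big\rfloor,\qquad D:=\Big\lceil\frac{\log n}{\log b}\Big\rceil,$$
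$$P:=16kD,\qquad L:=\big\lceil(k-\tfrac32)P\log_2m\big\rceil .$$
Then $b\to\infty$, $48\le P\le L=O(\log n)$, and $m^{P/4}\ge n^2$.

**Construction.** The *periphery* has mutual links only.

- It contains groups $X_1,\dots,X_k$ of size $N$. Each carries a 4-regular graph whose walk has spectral gap bounded below. Such graphs exist for all large $N$ (Friedman, 2008).
- Each group is also the leaf set of a rooted tree of depth $D$ with at most $b$ children per node. Grouping nodes $b$ at a time uses $O(N/b+D)=o(n)$ internal nodes.
- Consecutive groups are joined by $\lfloor N/(2kP)\rfloor$ paths of length $P$ through new households. All these paths are vertex-disjoint.

Add three further parts.

- The *source* is a clique of $m+1$ households with mutual links. Each member has one-way links to $m$ households of $X_1$, and these target sets are disjoint.
- The *cascade* has $L$ layers of $2m$ households, with all one-way links from each layer to the next. Each household in the first layer receives one-way links from $m$ households of $X_k$, and these sets are disjoint.
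- The *return path* is $\omega_1\to\dots\to\omega_L\to o$, where $o$ belongs to the source. Every household in the last layer links to $\omega_1$.

Between zero and $N$ households remain. Add them to the periphery as pendant neighbors of distinct members of $X_1$. Call the result $G_0$. For a pair $e$ of households in different groups, let $G_e$ be $G_0$ with the mutual link $e$ added. The family consists of $G_0$ and all $G_e$.

Each network is strongly connected, so $d_h\ge1$. There are $O(m^2L)=o(n)$ one-way links and $O(n)$ mutual links. This proves (iii) and $\bar d\le C$. The adjacency matrix $W$ of the periphery has row sums at most $\max\{b+1,8\}\le2b\le m^{1/(4k)}$.

**Spectrum.** Let $A_y$ be the matrix in which the link $\omega_L\to o$ has weight $y\in[0,1]$. The matrix $A_0$ is block triangular. It has the simple eigenvalue $m$, and its other eigenvalues have modulus at most $2b=o(m)$. Moreover,
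$$\det(zI-A_y)=\det(zI-A_0)\,(1-yf(z)),\qquad f(z):=z^{1-L}\,\big[(zI-A_0)^{-1}\big]_{\omega_1o}.$$
Fix $t\in(0,1/4)$. If $|z|\ge2tm$ and $|z-m|\ge tm$, Lemma 1 gives $|f(z)|\le(tm)^{-L}e^{O(L/t^2)}<1$. No $A_y$ has an eigenvalue in this region. By continuity in $y$, the matrix $A_1$ has exactly one eigenvalue within $tm$ of $m$, and all others have modulus below $2tm$. As $t$ is arbitrary, (i) follows. Also $\lambda\ge m$.

**Connectivity.** For a function $h$ on households, let $\mathcal E:=\sum_{i<j}H_{ij}(h_i-h_j)^2$, and let $\mu_j$ be the mean of $h$ on $X_j$. The 4-regular graphs give $\sum_j\sum_{i\in X_j}(h_i-\mu_j)^2=O(\mathcal E)$. Summing Cauchy–Schwarz over the disjoint connecting paths gives $(N/P)(\mu_j-\mu_{j+1})^2=O(P\mathcal E)$. Hence
$$\sum_j\sum_{i\in X_j}(h_i-\mu_1)^2=O(P^2\mathcal E). \tag{13}$$

Group members have bounded degree. From every other household $i$, route mass $d_i$ to the groups, ignoring directions:

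- A tree node splits its mass equally among its children, and each portion then descends through first children.
- Pendant households and households on connecting paths use their own path.
- A source member splits its mass equally among its $m$ targets.
- Mass on the return path moves back to $\omega_1$. This mass and the mass in the cascade move backward through the layers to $X_k$, split equally among the links at each step.

Every route has length $O(L)$. Every link carries mass $O(L)$, and every group member receives mass $O(L)$. Cauchy–Schwarz along the routes and (13) give
$$\sum_id_i(h_i-\mu_1)^2=O(L^2\mathcal E+LP^2\mathcal E)=O(L^3\mathcal E).$$
Thus $\gamma\ge c/(\log n)^3$ and $r_n=O((\log n)^3/m)$, which proves (ii).

**Centrality.** Scale the Perron vector $x$ so that its largest entry in the source is 1. On the periphery, $x=\sum_{j\ge0}\lambda^{-j-1}W^j\iota$, where the inflow $\iota$ is supported on $X_1$ and has entries in $[0,1]$. A peripheral household at distance $j$ from $X_1$ in $W$ therefore has entry at most $m^{-(1-1/(4k))j}$. In particular, the part of $x$ on the source and the periphery has norm between 1 and $\sqrt n$.

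In $G_0$, the group $X_k$ is at distance at least $(k-1)P$ from $X_1$. Its entries are at most $m^{-(k-5/4)P}$, and so are those of the first layer. Each later layer, and $\omega_1$, at most doubles the largest entry. Since $2^L\le2m^{(k-3/2)P}$, all entries in the cascade and the return path are at most $2m^{-P/4}\le2n^{-2}$.

In $G_e$, the new link bypasses at least one set of connecting paths, and each group can be crossed through its tree in at most $2D$ steps. The source member with entry 1 thus reaches the first layer in at most $(k-2)P+2kD+3\le(k-\frac{29}{16})P$ steps. Some entry in that layer is at least $\lambda^{-(k-29/16)P}$. Layer sums grow by the factor $2m/\lambda=2-o(1)$, so the last layer sums to at least $m^{(5/16-o(1))P}\ge n^2$.

The squared norm of $v$ on the cascade therefore tends to zero in $G_0$ and to one in $G_e$. Consequently $\|v(G_0)-v(G_e)\|\to\sqrt2>4/3$, uniformly in $e$.

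**Indistinguishability.** Fix the surveyor's randomness and run the survey on $G_0$. At least $kN-\lceil\alpha n\rceil\ge2N$ group members are not interviewed. Each of them has at least $N$ uninterviewed partners in other groups. At least $N^2$ of the $\binom k2N^2$ possible pairs $e$ thus have neither end interviewed. For these pairs, the survey gives the same report on $G_e$ as on $G_0$.

Suppose the report on $G_0$ is within $2/3$ of $v(G_0)$ with probability at least $1/2$. Then, for a uniformly random $e$, the report on $G_e$ is at least $2/3$ from $v(G_e)$ with probability at least $1/k^2$, and so (iv) holds for some $G_e$. Otherwise (iv) holds for $G_0$. □
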